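# Randomized and deterministic search on weighted causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determines a causal DAG only up to Markov equivalence, and the interventions needed to identify it can differ widely in cost. The natural benchmark for adaptive search is the verification cost, the price of the cheapest interventions that certify the true DAG. On the worst $n$-vertex instance, both deterministic and randomized algorithms are known to exceed it by a factor of $\Theta(n)$. We ask how the two compare *on a given instance*. We construct weighted essential graphs on which a randomized algorithm is $O(1)$-competitive while every deterministic algorithm has ratio $\Omega(\sqrt{n/\log n})$. In general, if the best randomized ratio is $\rho$ and the largest undirected clique has size $\omega$, then the best deterministic ratio is $O(\log n\cdot\min\{\omega\rho,\sqrt{n\rho/\log n}\})$, and this is tight up to the leading $\log n$. For bounded $\omega$, we give a deterministic polynomial-time algorithm whose ratio on every instance is within $O(\log n)$ of the best possible.

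## 1 Introduction

Causal relationships are commonly modelled by a directed acyclic graph (DAG). Observations identify this graph only up to its Markov equivalence class, and interventions can resolve the remaining edge directions. Some variables are much harder to manipulate than others, so a line of work assigns each vertex its own intervention cost [KDV17, LKDV18, CS23].

An adaptive algorithm chooses each intervention after seeing the outcomes of earlier ones. Its cost is naturally compared with the *verification cost* $\overline\nu(G^*)$, which is what one would pay to confirm a correct guess of the true DAG $G^*$. With unit costs, a deterministic algorithm pays $O(\log n)\cdot\overline\nu(G^*)$ [CSB22]. With general costs, Choo and Shiragur [CS23] showed that a weighted star forces a ratio of $\Omega(n)$, with or without randomization. They therefore changed the benchmark to $\overline\nu^{\max}$, the largest verification cost in the class, and gave a deterministic $O(\log^2 n)$-competitive algorithm for it.

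**Problem setup.** An experimenter knows the essential graph and the costs before starting. The lower bound for stars does not say what is achievable on her instance, and $\overline\nu^{\max}$ may be dominated by an expensive DAG that has little in common with $G^*$. We therefore study the best competitive ratio against $\overline\nu(G^*)$ that a *fixed* weighted essential graph admits. Does randomization improve this ratio? If so, by how much, and on which graphs?

The results above suggest that it should not. Randomization gains at most a logarithmic factor under unit costs, at most a polylogarithmic factor against $\overline\nu^{\max}$, and only a constant factor on the worst weighted instance. We show that it can gain a polynomial factor, and we determine the largest possible gain up to one logarithm.

**Main contributions.**

1. We give instances with constant randomized ratio and deterministic ratio $\Omega(\sqrt{n/\log n})$.
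2. We show that this gap is nearly the largest possible, for every value of the randomized ratio.
3. We give a deterministic algorithm that is within $O(\omega\log n)$ of the best randomized algorithm on every instance. The linear dependence on the clique number $\omega$ is necessary.

**Outline of paper.** Section 2 contains definitions and related work. Section 3 states the results, and Section 4 presents the construction, the algorithms and the main lemmas. Appendix A states the known results that we use, and Appendix B contains all proofs.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Vertex weights $w(v)$ are positive, $w(S)=\sum_{v\in S}w(v)$, and $w_{\min}$ is the smallest weight.

### 2.1 Graph preliminaries

In a DAG, $\mathrm{Pa}(v)$ is the parent set of $v$ and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ is its *family*. An arc $u\to v$ is a *covered edge* if $\mathrm{Pa}(v)=\mathrm{Fa}(u)$. A DAG is *moral* if every parent set is a clique. The empty set counts as a clique.

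Deleting the oriented arcs of an essential graph leaves a chordal graph $H$, and the DAGs in the equivalence class correspond bijectively to the moral DAGs with skeleton $H$ [AMP97]. So an *instance* is a pair $(H,w)$ with $H$ chordal, and $G^*$ is an unknown moral DAG with skeleton $H$. We assume that $H$ has an edge. Its vertex set is $V$, with $|V|=n$, and its largest clique has size $\omega$.

### 2.2 Interventions and verifying sets

As in [CS23], we assume causal sufficiency, faithfulness and infinitely many samples. Our interventions are atomic: intervening on $v$ costs $w(v)$ and reveals $\mathrm{Pa}_{G^*}(v)$. Repeating an intervention is unnecessary, so we never pay twice for a vertex.

A set $I\subseteq V$ *verifies* $G$ if no other DAG in the class has the same parent sets on $I$. This holds exactly when $I$ meets every covered edge of $G$ (Theorem 13). The least weight of such a set is $\overline\nu(G)$. A search algorithm, randomized or not, may stop only when its interventions verify $G^*$. We write $\mathrm{cost}(A,G)$ for the expected cost of algorithm $A$ when $G^*=G$.

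**Definition 1 (Optimal ratios).** For an instance $(H,w)$, let

$$\rho_{\rm rand}=\inf_A\max_G\frac{\mathrm{cost}(A,G)}{\overline\nu(G)},\qquad R(B)=\inf_A\ \max_{G:\ \overline\nu(G)\le B}\mathrm{cost}(A,G),$$

where $A$ ranges over randomized algorithms and $G$ over the class. Define $\rho_{\rm det}$ like $\rho_{\rm rand}$, with $A$ deterministic.

Thus $R(B)\le\rho_{\rm rand}B$, and $\overline\nu(G)\le R(B)$ whenever $\overline\nu(G)\le B$. Intervening in increasing order of weight shows that $1\le\rho_{\rm rand}\le\rho_{\rm det}\le n$ [CS23].

### 2.3 Related work in causal graph discovery

The competitive ratio on a fixed class was introduced for unit costs by [SMG+20], and [CSB22] bounded it by $O(\log n)$. For general costs, the closest work is [CS23]. Its benchmark $\overline\nu^{\max}$ was later used for off-target interventions [CSU24].

Randomized intervention design was studied under unit costs by [Ebe10, HLV14]. In [HLV14], randomization reduces a logarithmic number of interventions of unbounded size to a doubly logarithmic number. We know of no earlier polynomial separation.

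Comparing a query strategy with the cheapest certificate is the *priced information* framework of [CFG+02]; see also [CL06]. That work treats problems such as AND/OR trees and sorted arrays.

We borrow several ideas. Greedily splitting a set of hypotheses is standard in exact learning [Heg95, Han06], and our randomized lower bounds use Yao's principle [Yao77]. Our separating instance was inspired by the gap between fractional and integral length-bounded cuts [BEH+10]. The block tree of Section 4.2 is the decomposition of a chordal graph into $j$-connected components [Wor85, CDNR23]. A different recursive description of moral DAGs is given by [WBL21].

## 3 Results

Our first result shows that randomization can help by a polynomial factor, even with polynomially bounded weights.

**Theorem 2.** *For all integers $q,s\ge1$, there is an instance with $\omega=q+1$, with $n=O(sq^2\log(q+1))$, and with integer weights at most $n^2$, such that*

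$$\rho_{\rm rand}\le244s\qquad\text{and}\qquad\rho_{\rm det}\ge sq/2.$$

Taking $s=1$ gives $\rho_{\rm rand}=O(1)$ and $\rho_{\rm det}=\Omega(\sqrt{n/\log n})$. The next two results limit how large such a gap can be.

**Theorem 3.** *Every instance satisfies $\rho_{\rm det}=O(\sqrt{n\,\rho_{\rm rand}\log n})$.*

**Theorem 4.** *Algorithm 1 is deterministic and recovers $G^*$ at cost*

$$O(\omega\log n)\cdot R\big(2\overline\nu(G^*)\big).$$

*In particular, its competitive ratio is $O(\omega\log n)\cdot\rho_{\rm rand}$. For rational weights, its running time is $n^{O(\omega)}$ times a polynomial in the input length.*

Theorem 3 concerns intervention cost only, and we claim no running time for it. Together, the three theorems answer our question for all parameter values.

**Corollary 5.** *Let $\omega\ge2$ and $244\le\rho\le n$, and put*

$$\Phi=\min\Big\{\omega\rho,\ \sqrt{n\rho/\log n}\Big\}.$$

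*Among instances with at most $n$ vertices, clique number at most $\omega$, and $\rho_{\rm rand}\le\rho$, the largest value of $\rho_{\rm det}$ is $\Omega(\Phi)$ and $O(\Phi\log n)$.*

**Significance of the benchmark in Theorem 4.** The quantity $R(2\overline\nu(G^*))$ is the worst-case cost of the best randomized algorithm that is told the verification cost of $G^*$ up to a factor of two. DAGs that are much more expensive to verify do not affect it. By [CS23], it is always $O(\log^2n)\cdot\overline\nu^{\max}$, and it can be far smaller. Algorithm 1 competes with it without knowing $\overline\nu(G^*)$, $R$ or $\rho_{\rm rand}$.

So when $H$ has bounded treewidth, a single polynomial-time algorithm is within $O(\log n)$ of the optimal ratio for every choice of weights. The guarantee of [CS23] against $\overline\nu(G^*)$ is $O(n)$, even when the instance admits a much better ratio.

## 4 Techniques

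### 4.1 Separating randomized from deterministic search

Let $N=sq$ and $L=\lceil\log_2(q+1)\rceil$. The instance of Theorem 2 has three kinds of vertices.

- The *core* is a clique $K=\{z_1,\dots,z_q\}$.
- The *hubs* $y_1,\dots,y_N$ are pairwise nonadjacent, and each is adjacent to all of $K$.
- For $c\in[N]$ and $j\in[q]$, *row* $(c,j)$ consists of $L$ *probes* of weights $1,2,\dots,2^{L-1}$. Each has neighbourhood $S_{c,j}=\{y_c,z_1,\dots,z_{j-1}\}$. These probes *belong to* hub $c$.

Every core vertex and hub has weight $W=Nq(2^L-1)$, the total weight of the probes. A probe is *active* in a DAG if it has a child.

A DAG that is cheap to verify cannot have a covered edge between two vertices of weight $W$. This forces it to use many active probes, all from one hub.

**Lemma 6.** *Suppose $\overline\nu(G)<W$, and let $I$ be a cheapest verifying set. There is a hub $c$ with the following properties, where $u_1,\dots,u_{q+1}$ lists $K\cup\{y_c\}$ in topological order.*

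1. *Every active probe belongs to hub $c$ and lies in $I$. Each row has at most one. An active probe in row $(c,j)$ has neighbours $u_1,\dots,u_j$, and $u_j$ is its only child.*
2. *The set $J=\{j\in[q]:\text{row }(c,j)\text{ has an active probe}\}$ meets $\{j,j+1\}$ for every $j\in[q]$. Hence $q\in J$ and $|J|\ge q/2$.*
3. *An inactive probe lies on a covered edge if and only if it is in a row $(c,j)$ with $j\notin J$ and $S_{c,j}=\{u_1,\dots,u_j\}$.*

If $\overline\nu(G)=B<W$, then a constant fraction of the rows of hub $c$ have an active probe of weight $O(B/q)$. So a few random rows test a hub at cost $O(B/q)$.

A deterministic algorithm cannot do this. Ruling out the cheap probes of a row raises the price of its cheapest remaining probe only by the amount spent. The algorithm must therefore spend about $q$ on every hub before it can exclude the DAGs of verification cost at most $2q$.

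### 4.2 Moral DAGs as labellings of a tree

Call two cliques of equal size *linked* if their union is a clique. A *block of level $j$* is an equivalence class of $j$-cliques under the transitive closure of this relation.

The $(j-1)$-subsets of the members of a level-$j$ block all lie in one block, its *parent block*. The blocks thus form a tree of depth $\omega$ with root $\{\emptyset\}$. The subtree of a block includes the block itself.

For a block $Z$, let $\Gamma_Z$ be the bipartite graph whose nodes are the members of $Z$ and the child blocks of $Z$. A member $Q$ is adjacent to a child block $Y$ if $Q$ is contained in some member of $Y$. Write $V(Y)$ for the union of the members of $Y$.

**Lemma 7.** *Let $G$ be a moral DAG with skeleton $H$.*

1. *Each non-root block $Y$ contains the family of exactly one vertex $t_G(Y)$. Write $F_G(Y)$ for this family and $g_G(Y)$ for the parent set of $t_G(Y)$, and give the root the value $F_G=\emptyset$.*
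2. *Each $\Gamma_Z$ is a tree. For a child block $Y$ of $Z$, the clique $g_G(Y)$ is the neighbour of $Y$ on the path to $F_G(Z)$.*
3. *For non-root $Y$, the set $U=V(Y)\setminus g_G(Y)$ consists of the vertices $t_G(X)$ with $X$ in the subtree of $Y$. All parents of vertices in $U$ lie in $V(Y)$, and $g_G(Y)$ precedes $U$ in every topological order.*

A *labelling* $F$ selects one member $F(Z)$ of each block $Z$. The *gate* $g(Y)$ of a child block $Y$ of $Z$ is its neighbour in $\Gamma_Z$ towards $F(Z)$. The labelling is *valid* if $g(Y)\subset F(Y)$ for every non-root $Y$. In that case $t(Y)$ denotes the single vertex of $F(Y)\setminus g(Y)$.

**Lemma 8.** *The map $G\mapsto F_G$ is a bijection from the moral DAGs with skeleton $H$ to the valid labellings.*

For example, if $H$ is a clique, the blocks form a path, and the label at level $j$ is the set of the first $j$ vertices. In general, once the label of its parent block is fixed, a block has at most $n$ possible labels.

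The covered edges leaving $t_G(Z)$ go to the vertices of

$$D_G(Z)=\{t_G(Y):Y\text{ is adjacent to }F_G(Z)\text{ in }\Gamma_Z\}.$$

For non-root $Z$, the *test* of $Z$ under $G$ is the lighter of the two sets $\{t_G(Z)\}$ and $D_G(Z)$, with ties going to the first. Let $\sigma_G(Z)$ be its weight, and let $\sigma(G)=\sum_Z\sigma_G(Z)$.

**Lemma 9.** *We have $\overline\nu(G)\le\sigma(G)\le2\overline\nu(G)$. If $G$ and $G'$ have the same parent sets on the test of $Z$ under $G$, then $F_G(Z)=F_{G'}(Z)$.*

### 4.3 Lower bounding the benchmark

Consider a finite set of hypotheses $h$, where paying $w(x)$ reveals a value $o_x(h)$. A distribution on hypotheses is *$T$-hard* if both of the following hold:

- no hypothesis has probability above $1/2$;
- for every $x$, some value of $o_x$ has probability at least $1-w(x)/T$.

**Lemma 10.** *Any adaptive procedure that always identifies a hypothesis drawn from a $T$-hard distribution has expected cost at least $T/16$.*

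If a distribution is not hard, then either one hypothesis has a majority, or some query eliminates probability mass in proportion to its cost. This lets a deterministic algorithm imitate a randomized one, losing the logarithm of the number of hypotheses. For Theorem 3, we first intervene on all cheap vertices, after which Lemma 9 shows that few hypotheses remain.

### 4.4 A competitive deterministic search algorithm

For Theorem 4, we apply the same idea to one root-to-leaf path of the block tree at a time. Such a path has at most $n^\omega$ labellings. Put $\Lambda=\omega\lceil\log_2n\rceil$.

A non-root block is *solved* once the algorithm has established its label in $G^*$. Blocks are solved from the bottom up, so the root and the unsolved blocks form a tree $\mathcal U$. A *twig* is a non-root block whose subtree in $\mathcal U$ is a downward path.

To work on a twig we need its gate, which depends on an unknown label higher up. So we guess it. A *request* $r=(Y,g)$ consists of a twig $Y$ and a neighbour $g$ of $Y$ in the tree $\Gamma$ of its parent block. The request is *true* if $g=g_{G^*}(Y)$.

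For two sibling blocks, guess that each gate points towards the other sibling. However $\Gamma$ is rooted, at least one of these guesses is true. We cannot tell which, so we fund both equally. Funds accumulate in an account, and the work is done in batches.

> **Algorithm 1: Deterministic weighted search.**
>
> Whenever a non-root block becomes a leaf of $\mathcal U$, including at the start, open an *account* for it with balance $0$. The numbers $\delta(9/8)^i$ for $i\ge0$, where $\delta=w_{\min}/n$, are *marks*. They divide the deposits of each account into *epochs*.
>
> While some non-root block is unsolved:
>
> 1. If $\mathcal U$ is a downward path, issue the request $(Y,\emptyset)$ for the unsolved child block $Y$ of the root. Otherwise, take a deepest block $Z$ with two unsolved child blocks $Y,Y'$. Issue $(Y,g)$ and $(Y',g')$, where $g$ and $g'$ are the neighbours of $Y$ and $Y'$ on the $Y$–$Y'$ path in $\Gamma_Z$.
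> 2. For each issued request, deposit the same amount into the account of its twig's leaf, tagged with that request. Use the least amount that brings one of these accounts to its next mark.
> 3. For each account that has reached a mark, run Algorithm 2 on the epoch just ended. If it returns the labels of a path, declare that path solved and close the account.
>
> Return the DAG given by the labels.

To describe the subroutine, fix a request $r=(Y,g)$. Let $\Pi_r$ be the path of unsolved blocks from $Y$ to its leaf. Let $\Pi_r^+$ consist of these blocks and all their child blocks.

A *view* for $r$ is a labelling $h$ of $\Pi_r$ that is valid throughout the subtree of $Y$, given the gate $g$ at $Y$ and the known labels of solved blocks. Every view extends to a valid labelling, because Theorem 14 supplies a DAG with gate $g$ at $Y$, whose labels can be used outside the subtree. A view determines $t_h$, $g_h$, the tests and $\sigma_h$ on the subtree. Define

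$$\phi_0(h)=\sum_{X\in\Pi_r^+}\sigma_h(X),\qquad\phi_1(h)=\phi_0(h)+w(t_h(Y)).$$

The second cost is needed when $t_h(Y)$ also lies in the test of the parent block of $Y$.

Put $o_x(h)=g_h(X)$ if $x=t_h(X)$ for some $X\in\Pi_r^+$, and $o_x(h)=\bot$ otherwise. After an intervention on $x$, the *observed value* is $\mathrm{Pa}_{G^*}(x)$ if $\mathrm{Fa}_{G^*}(x)$ lies in a block of $\Pi_r^+$, and $\bot$ otherwise. If $r$ is true, then $G^*$ induces a view $h^*$, and the observed value is $o_x(h^*)$.

The requests of an epoch all lie on one root-to-leaf path. A *candidate* is a labelling of this path that is valid along the path and at the solved child blocks of every $\Pi_r$ in the epoch. A candidate *supports* $r=(Y,g)$ if it gives $Y$ the gate $g$. Its restriction to $\Pi_r$ is then a view.

> **Algorithm 2: Processing an epoch of total deposit $p$.**
>
> Set $T=p/\Lambda$. Set $\theta_{r,a}=T$ for every request $r$ of the epoch and each $a\in\{0,1\}$.
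>
> A pair $(r,a)$ is *open* for a candidate if the candidate supports $r$ and its view satisfies $\phi_a<\theta_{r,a}$. A candidate is *live* if it has not been deleted and the requests having an open pair for it carry deposits of at least $p/4$.
>
> While the set $\mathcal L$ of live candidates is nonempty, choose a pair $(r,a)$ that is open for a subset $\mathcal L'\subseteq\mathcal L$ of size at least $|\mathcal L|/8$. Let $\mu$ be the distribution of the view of a uniform member of $\mathcal L'$. Apply the first case that holds.
>
> 1. *Some view $h$ has $\mu(h)>1/2$.* Intervene on the tests under $h$ of all blocks in $\Pi_r$. If all parent sets match $h$, return $h$. Otherwise, delete the members of $\mathcal L'$ with view $h$.
> 2. *For some $x$, every value of $o_x$ has probability below $1-w(x)/T$.* Intervene on $x$, and delete the members of $\mathcal L'$ whose view contradicts the observed value.
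> 3. *Otherwise, $\mu$ is $T$-hard.* Lower $\theta_{r,a}$ to the maximum of $\phi_a$ on the support of $\mu$.
>
> If $\mathcal L$ becomes empty, report failure.

Call a true request *$T$-difficult* if, for each $a\in\{0,1\}$, at least one of the following holds:

- $\phi_a(h^*)\ge T$;
- there is a $T$-hard distribution on views $h$ that all satisfy $\phi_a(h)\le\phi_a(h^*)$.

Theorem 4 rests on the next two lemmas. The first says that failure on a sufficiently true epoch yields a local lower bound. The second says that these local bounds add up.

**Lemma 11.** *Algorithm 2 terminates and spends at most $17p$. Any labels it returns are correct. If it fails and true requests carry at least $p/4$, then some true request of the epoch is $(p/\Lambda)$-difficult.*

**Lemma 12.** *Consider a completed run of Algorithm 1. From each account $i$ in some set of accounts, choose a $T_i$-difficult request of a failed epoch. Then $\sum_iT_i\le54\,R(2\overline\nu(G^*))$.*

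## 5 Conclusion and future directions

Under general costs, randomization can improve the competitive ratio of adaptive search by a factor of nearly $\sqrt n$. Such a gain requires large cliques. When cliques are small, the verification cost can be approached efficiently and deterministically, almost as closely as the instance permits. We leave three questions open.

1. Can the logarithmic gap in Corollary 5 be closed?
2. For unbounded $\omega$, can a polynomial-time randomized algorithm achieve ratio $\rho_{\rm rand}\cdot\mathrm{polylog}(n)$?
3. How large can the gap be when there are only two distinct weights, as in one of the experimental settings of [CS23]?

## A Additional known results

**Theorem 13** ([CSB22, Theorem 9]). *A vertex set verifies a moral DAG if and only if it contains an endpoint of every covered edge.*

**Theorem 14** ([TY84]). *Every ordering of a clique of a chordal graph $H$ is the beginning of a topological order of some moral DAG with skeleton $H$.*

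This holds because maximum cardinality search may begin with the given sequence, and the earlier neighbours of each vertex in such a search form a clique.

After a set of interventions, the *chain components* are the connected components of the graph of edges whose directions are still undetermined.

**Theorem 15** ([HB14, SMG+20]; see the proof of [CSB22, Lemma 21]). *Let $C$ be a chain component after any set of interventions on $G$, and let $\omega(C)$ be its clique number. Every verifying set of $G$ contains at least $\lfloor\omega(C)/2\rfloor$ vertices of $C$.*

## B Deferred proofs

### B.1 Separating randomized from deterministic search

The graph of Section 4.1 is chordal, since eliminating probes, then hubs, then the core is a perfect elimination order. It has $n=q+N+NqL$ vertices and clique number $q+1$. Also $W\le2Nq^2\le n^2$. Note that no probe is adjacent to $z_q$.

**Proof of Lemma 6.** A hub with a child in $K$ is a parent of the last vertex of $K$, by acyclicity. Hubs are nonadjacent, so at most one hub has a child in $K$. Let $c$ be that hub, or any hub if there is none.

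Let $x$ be an active probe of hub $c'$. Every child $v$ of $x$ satisfies $v\to z_q$, since otherwise $v$ has the nonadjacent parents $x$ and $z_q$. If $y_{c'}$ is a child of $x$, this gives $y_{c'}\to z_q$. Otherwise $y_{c'}\to x\to v\to z_q$ for some child $v$, which again gives $y_{c'}\to z_q$. Hence $c'=c$.

It follows that $\mathrm{Pa}(u_j)$ consists of $u_1,\dots,u_{j-1}$ and at most one probe, since probes are nonadjacent. The set $I$ contains only probes, so $u_j\to u_{j+1}$ is not covered. Therefore:

$(\ast)$ *The vertices $u_j$ and $u_{j+1}$ neither share a probe parent nor both lack one.*

Let $x$ be active, with last child $u_j$. It is adjacent to $u_1,\dots,u_{j-1}$, because $\mathrm{Pa}(u_j)$ is a clique. It is not adjacent to a later $u_i$, which by acyclicity would be a later child. So $x$ has exactly $j$ neighbours and lies in row $(c,j)$.

If $x$ had an earlier child, acyclicity would give $x\to u_{j-1}$, contradicting $(\ast)$. Thus $u_j$ is its only child. The edge $x\to u_j$ is then covered, so $x\in I$. Since $u_j$ has at most one probe parent, part 1 follows.

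Now $u_j$ has a probe parent exactly when $j\in J$, so $(\ast)$ gives part 2.

An inactive probe in row $(c',j)$ lies on a covered edge exactly when $S_{c',j}$ is a family. If $c'\ne c$, the last vertex of this clique is $y_{c'}$, whose family contains $z_q\notin S_{c',j}$. If $c'=c$, the clique is a family exactly when it equals $\{u_1,\dots,u_j\}$ and $u_j$ has no probe parent. This proves part 3. ∎

**Proof of Theorem 2.**

*Deterministic lower bound.* Choose a hub $c$ and one probe $x_j$ from each row $(c,j)$. Orient the graph according to the order

$$x_1,\ y_c,\ x_2,\ z_1,\ \dots,\ x_q,\ z_{q-1},\ z_q,\ \text{other hubs},\ \text{other probes}.$$

Every parent set is a clique, and the only child of $x_j$ is the next vertex in this order.

Every covered edge starts at some $x_j$. Indeed, the family of each of $y_c,z_1,\dots,z_{q-1}$ contains a probe that has no other child. The family of $z_q$ contains $y_c$, which is not adjacent to the other hubs. The family of any other hub contains $z_q$, which is not adjacent to probes. So this DAG has verification cost at most $\sum_jw(x_j)$.

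Run a deterministic algorithm, answering that every probe it tries is inactive. Pause just before it first does one of the following:

- stops;
- intervenes on a non-probe;
- makes an intervention after which it has spent at least $q$ on the probes of every hub.

At this point, it has spent less than $q$ on some hub $c$. Each row has total weight $2^L-1\ge q$, so each row $(c,j)$ has an untried probe. Let $x_j$ be the lightest one. Then $w(x_j)$ is at most one more than the amount spent in that row.

The corresponding DAG $G$ is consistent with all answers and has $\overline\nu(G)<2q$. The algorithm cannot stop, because it has not touched the covered edge $x_1\to y_c$. In either remaining case it pays at least $Nq$ on $G$. Hence $\rho_{\rm det}\ge N/2=sq/2$.

*Randomized upper bound.* Consider the following algorithm.

1. In round $i=0,1,\dots$, draw five independent uniform indices $j\in[q]$. For each of them and every hub $c$, intervene on the probes of weight at most $2^i$ in row $(c,j)$. End this step once an active probe is found or all probes have been tried.
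2. If an active probe of hub $c$ was found, consider $j=q,q-1,\dots,1$. Skip row $(c,j)$ if the scan of row $(c,j+1)$ found an active probe whose parent set differs from $S_{c,j}$. Otherwise, scan the row in increasing order of weight until an active probe is found or the row is exhausted.
3. If $G^*$ is not yet determined, intervene on all remaining probes. Then intervene on all core vertices in chain components of size at least two.

Step 3 always finishes the search, since every edge without a probe endpoint has a core endpoint. Put $B=\overline\nu(G^*)$.

Suppose $B\ge W$. All probes together cost $W\le B$. In Step 3, a nontrivial chain component contains no probe. If it has $m$ core vertices, its clique number is at least $\max\{m,2\}$. By Theorem 15, every verifying set contains at least $m/3$ of its vertices, each of weight $W$. So the core interventions cost at most $3B$, and the total is at most $4B$.

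Now suppose $B<W$, and apply Lemma 6. We have $B\ge|J|\ge q/2$. Fewer than $q/4$ active probes have weight above $4B/q$, so at least $q/4$ rows have an active probe of weight at most $4B/q$.

Let $i_0$ be least with $2^{i_0}\ge4B/q$, so that $2^{i_0}<8B/q$. Round $i$ costs at most $10N2^i$. If $i\ge i_0$, it fails with probability at most $(3/4)^5<1/4$. The expected cost of Step 1 is therefore at most

$$10N\Big(2^{i_0+1}+2^{i_0}\sum_{\ell\ge1}2^\ell4^{-\ell}\Big)=30N2^{i_0}\le240sB.$$

In Step 2, a row $j\in J$ is never skipped. Indeed, $S_{c,j}=\{u_1,\dots,u_j\}$, and this is the parent set of any active probe in row $j+1$. Scanning row $j$ costs less than twice the weight of its active probe, which lies in $I$.

If $j\notin J$, then $j+1\in J$. So row $j$ is scanned exactly when $S_{c,j}=\{u_1,\dots,u_j\}$. By part 3 of Lemma 6, this happens exactly when its probes lie on covered edges, and then they all lie in $I$.

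Thus Step 2 costs at most $2B$ and tries every probe on a covered edge. Every covered edge has a probe endpoint, so Step 3 is not needed. In both cases, the expected cost is at most $244sB$. ∎

### B.2 Moral DAGs as labellings of a tree

**Proof of Lemma 7.** Insert the vertices in any topological order, and track the blocks of the graph built so far.

Suppose we insert $v$, with parent set $P$ of size $m$. For $0\le j\le m$, the $j$-subsets of $P$ lie in a single block $Y_j$. Every new clique contains $v$ and is a subset of $P\cup\{v\}$, and it is linked only to other subsets of $P\cup\{v\}$.

So no blocks merge. The new $j$-cliques with $1\le j\le m$ join $Y_j$, and $P\cup\{v\}$ starts a new child block $Y_{m+1}$ of $Y_m$. Each insertion creates exactly one block, whose first member is the family of the inserted vertex. This proves part 1.

In $\Gamma_{Y_m}$, the new child block is attached to $P$, and the new $m$-cliques are attached as leaves to that child block. For $j<m$, the new $j$-cliques are attached as leaves to $Y_{j+1}$ in $\Gamma_{Y_j}$. The old $j$-subsets of $P$ were already adjacent to $Y_{j+1}$.

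Thus every $\Gamma_Z$ grows from the single node $F_G(Z)$ by attaching leaves, and each child block $Y$ is attached at $g_G(Y)$. This proves part 2.

Finally, $V(Y)$ starts as $g_G(Y)\cup\{t_G(Y)\}$. It grows during a later insertion exactly when $Y$ is one of $Y_1,\dots,Y_m$, that is, when the new block is a proper descendant of $Y$. It then already contains $P$, and it gains only $v$. This proves part 3. ∎

**Proof of Lemma 8.** By Lemma 7, $F_G$ is valid. It determines $G$ through the equations $\mathrm{Pa}(t(Y))=g(Y)$, so the map is injective.

Let $F$ be valid, and start with any moral DAG $G$. If $F_G\ne F$, take a block $Y$ of smallest level at which they differ. Both labellings give $Y$ the same gate $g$. By Theorem 14, some moral DAG $G'$ has a topological order that starts with $g$ and then the vertex of $F(Y)\setminus g$. It satisfies $g_{G'}(Y)=g$ and $F_{G'}(Y)=F(Y)$.

Put $U=V(Y)\setminus g$. Orient the edges inside $U$ as in $G'$ and all other edges as in $G$. By Lemma 7(3), in both DAGs the parents of $u\in U$ outside $U$ are exactly its neighbours in $g$. So vertices of $U$ receive their parent sets from $G'$, and all other vertices keep theirs. In particular, all parent sets are cliques.

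A directed cycle would have to leave $U$ and return through $g$. This would give a directed path in $G$ from $U$ to $g$, contradicting Lemma 7(3). So the new orientation is a moral DAG.

It has the correct label at $Y$ and unchanged labels outside the subtree of $Y$. Repeating this level by level produces a DAG with labelling $F$. ∎

**Proof of Lemma 9.** The union of all tests meets every covered edge, so $\overline\nu(G)\le\sigma(G)$. Conversely, a verifying set contains $t_G(Z)$ or all of $D_G(Z)$, for each non-root $Z$. Each vertex equals $t_G(Z)$ for one block and lies in $D_G(Z)$ for at most one block. So $\sigma(G)\le2\overline\nu(G)$.

Put $Q=F_G(Z)$. If the DAGs agree at $t_G(Z)$, then $Q$ is a family of $G'$, so $F_{G'}(Z)=Q$.

If they agree on $D_G(Z)$, then every neighbour $Y$ of $Q$ in $\Gamma_Z$ has $g_{G'}(Y)=Q$. If $F_{G'}(Z)$ differed from $Q$, the neighbour of $Q$ on the path to $F_{G'}(Z)$ would have a different gate. So again $F_{G'}(Z)=Q$. ∎

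### B.3 Hard distributions and the square-root bound

**Proof of Lemma 10.** Fix the random choices of the procedure. Feed it a most likely value at each query, and take the longest initial sequence of queries with total cost at most $T/4$. By a union bound, the hypothesis gives these values with probability at least $3/4$.

If the procedure stopped after this sequence, its output would be correct for all these hypotheses. One hypothesis would then have probability at least $3/4$, which is impossible. So it makes another query, and it pays more than $T/4$ with probability at least $3/4$. Its expected cost is at least $T/16$. ∎

**Proof of Theorem 3.** Write $\rho=\rho_{\rm rand}$. We run stages with $B=w_{\min},2w_{\min},4w_{\min},\dots$ until $G^*$ is verified. In stage $B$, set

$$\tau=B\sqrt{\rho\ln n/n},\qquad T=17\rho B.$$

First intervene on all vertices of weight at most $\tau$, at cost at most $n\tau$. Let $\mathcal F$ be the set of DAGs that are consistent with all answers and have verification cost at most $B$.

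We claim that $|\mathcal F|\le n^{2B/\tau}$. Fix any $G\in\mathcal F$. If $\sigma_G(Z)\le\tau$, then we have intervened on the whole test of $Z$. By Lemma 9, all members of $\mathcal F$ then agree on the label of $Z$. Since $\sigma(G)\le2B$, there are at most $2B/\tau$ other non-root blocks. Choosing labels from the top down gives at most $n$ choices at each of them, which proves the claim.

Suppose $|\mathcal F|\ge2$. Some randomized algorithm identifies a uniform member of $\mathcal F$ at expected cost below $17\rho B/16=T/16$. By Lemma 10, the uniform distribution is not $T$-hard for the values $o_x(G)=\mathrm{Pa}_G(x)$.

So there is a vertex $x$ for which every answer has probability below $1-w(x)/T$. In particular, $w(x)<T$. Intervene on $x$ and update $\mathcal F$, which multiplies its size by at most $e^{-w(x)/T}$.

Repeat this until at most one DAG remains. The cost is at most $T(1+2B\ln n/\tau)$. If a DAG remains, intervene on its cheapest verifying set, at cost at most $B$.

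Using $1\le\rho\le n$, the cost of the stage is at most

$$n\tau+T\Big(1+\frac{2B\ln n}{\tau}\Big)+B=O\big(B\sqrt{n\rho\log n}\big).$$

The stage verifies $G^*$ whenever $B\ge\overline\nu(G^*)$. Since $\overline\nu(G^*)\ge w_{\min}$, the last stage has $B<2\overline\nu(G^*)$. Summing over stages proves the theorem. ∎

### B.4 A competitive deterministic search algorithm

We first record three properties of Algorithm 1.

- The requested blocks are twigs, because $Z$ is chosen deepest. Twigs with different leaves have disjoint paths. So a twig keeps its path until the account of its leaf closes.
- Each request names the highest twig above its leaf. Hence the requested blocks of an account only move upwards. Call the path that is solved when an account closes its *piece*. The piece contains $\Pi_r$ for every request $r$ in a failed epoch of that account.
- In each iteration, at least one request is true. A single request has gate $\emptyset$ and is always true. For two requests, root $\Gamma_Z$ at $F_{G^*}(Z)$. At least one of $Y,Y'$ is not the node nearest the root on the $Y$–$Y'$ path, and its neighbour on that path is its true gate.

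**Proof of Lemma 11.** Choose a request with probability proportional to its deposits, and choose $a$ uniformly. For each live candidate, the pair $(r,a)$ is open with probability at least $1/8$. So a suitable pair always exists.

There are at most $n^\omega$ candidates. Each iteration returns, deletes a candidate, or strictly lowers a threshold to one of at most $n^\omega$ values. So the algorithm terminates. Also, $\mathcal L$ never grows.

Case 1 costs at most $\phi_0(h)<T$. If it does not return, it deletes more than $|\mathcal L|/16$ live candidates. Case 2 costs at most $w(x)<T$ and deletes more than $|\mathcal L|\,w(x)/(8T)$ live candidates.

Thus an iteration that costs $\kappa$ and does not return multiplies $|\mathcal L|$ by at most $e^{-\kappa/(16T)}$. Counting the last iteration separately, the total cost is at most

$$16T\ln(n^\omega)+T\le17T\Lambda=17p.$$

If Case 1 returns $h$, apply Lemma 9 to $G^*$ and a DAG that extends $h$. This shows that all returned labels are correct, whether or not the request is true.

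The candidate induced by $G^*$ is never deleted, because it supports only true requests and its views agree with every observation. So if the algorithm fails, the requests having an open pair for this candidate carry less than $p/4$.

If true requests carry at least $p/4$, then some true request $r$ has $\phi_a(h^*)\ge\theta_{r,a}$ for both values of $a$. For each $a$, there are two possibilities. If the threshold was never lowered, then $\phi_a(h^*)\ge T$. Otherwise, the distribution that last lowered it is $T$-hard and satisfies $\phi_a\le\theta_{r,a}\le\phi_a(h^*)$ on its support. Hence $r$ is $T$-difficult. ∎

**Proof of Lemma 12.** Write $B=\overline\nu(G^*)$. The pieces partition the non-root blocks into downward paths. Define the *depth* of a piece as the number of other pieces that contain an ancestor of its top block. Split the chosen accounts into three groups by depth modulo 3. It suffices to prove $\sum_iT_i\le18R(2B)$ within one group.

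For account $i$ in this group, let $Y_i$, $\Pi_i$ and $h_i^*$ be the twig, path and true view of its chosen request.

*Separation.* We claim that for $i\ne j$, the sets $\Pi_i^+$ and $\Pi_j^+$ are disjoint, and the parent block of $Y_j$ is not in $\Pi_i^+$.

This is clear if neither of $Y_i,Y_j$ is an ancestor of the other. Suppose instead that $Y_j$ lies below $Y_i$. The depths of the two pieces then differ by at least 3. So the upward path from $Y_j$ meets at least two blocks of other pieces before it reaches the piece of $i$. Hence neither the parent block of $Y_j$ nor any block below it lies in $\Pi_i^+$. The parent block of $Y_i$ is clearly not in $\Pi_j^+$. This proves the claim.

*Replacing views.* Choose any view $h_i$ for each request, and replace the labels of $G^*$ on $\Pi_i$ by $h_i$. By separation, the gate of $Y_i$ and the labels of $\Pi_i^+\setminus\Pi_i$ are unchanged. So the new labelling is valid, and by Lemma 8 it defines a DAG $G$.

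Gates and vertices $t(X)$ change only on the sets $\Pi_i^+$, where they are given by $h_i$. By separation again, $\sigma_G(X)=\sigma_{h_i}(X)$ for $X\in\Pi_i^+$.

For a non-root block $Z$ outside these sets, $F(Z)$ and $t(Z)$ are unchanged. The set $D(Z)$ changes only through the vertices $t(Y_i)$ of child blocks $Y_i$.

Set $a_i=1$ if $t_{G^*}(Y_i)$ lies in the test under $G^*$ of a non-root parent block of $Y_i$. Otherwise set $a_i=0$. At each block $Z$ outside the sets $\Pi_i^+$, bound $\sigma_G(Z)$ using the same choice between $\{t(Z)\}$ and $D(Z)$ as in $G^*$. This gives

$$\sigma(G)\le\sigma(G^*)+\sum_i\big(\phi_{a_i}(h_i)-\phi_{a_i}(h_i^*)\big).\tag{1}$$

The costs $\phi_{a_i}(h_i^*)$ count disjoint parts of the sum $\sigma(G^*)$, so also

$$\sum_i\phi_{a_i}(h_i^*)\le\sigma(G^*)\le2B.\tag{2}$$

*A product distribution.* Let $E$ be the set of indices with $\phi_{a_i}(h_i^*)\ge T_i$. By (2), $\sum_{i\in E}T_i\le2B$.

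For $i\in E$, keep $h_i=h_i^*$. For $i\notin E$, draw $h_i$ independently from the $T_i$-hard distribution that the request has for the value $a_i$. By (1) and Lemma 9, every resulting DAG satisfies

$$\overline\nu(G)\le\sigma(G)\le\sigma(G^*)\le2B.$$

Let $U_i=\{t_G(X):X\in\Pi_i^+\}$. This set does not depend on $h_i$, because $t_G$ is a bijection and changing $h_i$ leaves it unchanged outside $\Pi_i^+$. It does not depend on the other views either. The sets $U_i$ are disjoint.

An intervention on $x\in U_i$ returns $o_x(h_i)$, and the answer at a vertex outside $U_i$ does not depend on $h_i$. So, conditioned on the other views, any search algorithm identifies $h_i$ by reading values $o_x$ with $x\in U_i$. By Lemma 10, its expected spending in $U_i$ is at least $T_i/16$ for each $i\notin E$.

Summing over $i$ gives $\sum_{i\notin E}T_i\le16R(2B)$. Since $B\le R(2B)$, the total for the group is at most $18R(2B)$. ∎

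**Proof of Theorem 4.** Consider any moment between iterations, and let $\Delta$ be the total amount deposited so far. At least $\Delta/2$ is tagged with true requests. There are at most $n$ accounts, since each has a different non-root block as its leaf.

Fix an account $i$ with balance $b_i$. Consider its epochs other than the first and the most recently started one. All of these have failed. Let $p_i$ be the size of the latest among them in which true requests carry at least a quarter of the deposits. Put $p_i=0$ if there is none.

We bound the true deposits of this account in four parts.

- The first epoch contributes at most $\delta$.
- If $p_i>0$, the epochs up to and including the selected one contribute at most $9p_i$.
- The most recently started epoch, if it is not the first, contributes at most $b_i/9$.
- The remaining epochs contribute at most $b_i/4$.

Summing over accounts gives $\Delta/2\le n\delta+9\sum_ip_i+13\Delta/36$. Hence

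$$\Delta\le\frac{36}{5}\Big(w_{\min}+9\sum_ip_i\Big).\tag{3}$$

By Lemma 11, each account with $p_i>0$ has a $(p_i/\Lambda)$-difficult request in a failed epoch.

*Termination and running time.* A $T$-difficult request has $T\le16w(V)$. Indeed, $\phi_a(h^*)\le2w(V)$. Moreover, reading every $o_x$ identifies a view at cost $w(V)$, so Lemma 10 gives $T/16\le w(V)$ for any $T$-hard distribution.

By (3), $\Delta=O(n\Lambda\,w(V))$ at all times. Each account therefore has $O(\log(n\,w(V)/w_{\min}))$ epochs. Every iteration ends an epoch, so the algorithm terminates after polynomially many iterations.

The graph has at most $n2^\omega$ cliques, so the block tree can be built in time $n^{O(\omega)}$. The candidates can be listed from the top down within the same bound. Algorithm 2 takes $n^{O(\omega)}$ iterations, each using $n^{O(\omega)}$ arithmetic operations on numbers of polynomial length. This gives the stated running time.

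*Correctness and cost.* At termination, Lemma 11 shows that the answers determine every label, and hence determine $G^*$. The total intervention cost is at most $17\Delta$. Lemma 12 gives

$$\sum_ip_i\le54\Lambda\,R\big(2\overline\nu(G^*)\big).$$

Since $w_{\min}\le\overline\nu(G^*)\le R(2\overline\nu(G^*))$, inequality (3) shows that the cost is $O(\omega\log n)\cdot R(2\overline\nu(G^*))$. Finally, $R(2\overline\nu(G^*))\le2\rho_{\rm rand}\,\overline\nu(G^*)$. ∎

### B.5 Combining the bounds

**Proof of Corollary 5.** The upper bound follows from Theorems 3 and 4. For the lower bound, apply Theorem 2 with $s=\lfloor\rho/244\rfloor$ and

$$q=\max\left\{1,\ \min\left\{\omega-1,\ \left\lfloor\sqrt{\frac{n}{3s\lceil\log_2(n+1)\rceil}}\right\rfloor\right\}\right\}.$$

If $q=1$, the instance has $1+2s\le n$ vertices. Otherwise it has at most $3sq^2\lceil\log_2(q+1)\rceil\le n$ vertices. Its clique number is at most $\omega$, its randomized ratio is at most $\rho$, and its deterministic ratio is at least $sq/2=\Omega(\Phi)$. ∎
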